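# A Short Proof of the LP Bound for Capacitated Facility Location with Equal Opening Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levi, Shmoys, and Swamy proved that metric facility location with hard capacities, equal opening costs, and splittable (or unit) demands can be solved in polynomial time at a cost of at most 5 times the value of the natural LP relaxation. We give a short, self-contained proof of this theorem. The algorithm makes a linear number of single insertions and deletions and then solves one transportation problem. The analysis does not use duality.

## 1 Introduction

In the *capacitated facility location problem with hard capacities*, a set $\mathcal F$ of facilities and a set $\mathcal D$ of $n$ clients lie in a metric space with distances $c$. Client $j$ has demand $d_j$. Facility $i$ may be opened at most once, and if open it can serve $u_i$ units of demand. Serving one unit of $j$'s demand from $i$ costs $c_{ij}$. The task is to serve all demand at the least total opening and service cost. Throughout this paper *every facility has the same opening cost $f$*, while the capacities are arbitrary. A client's demand may be split among facilities. When demands are 1 and capacities are integers, our solution needs no splitting.

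For general opening costs, the natural LP relaxation has an unbounded integrality gap. Levi, Shmoys, and Swamy [11] showed that for equal costs it can be rounded with a loss of a factor 5. Their proof clusters the facilities in an order dictated by an optimal dual solution and solves a single-demand problem in each cluster. It bounds the cost through complementary slackness and a case analysis of how each facility entered its cluster.

We give a simpler proof of the same theorem: a polynomial-time algorithm finds a solution of cost at most 5 times the LP optimum. We use no earlier result on facility location, only textbook facts about basic solutions of the transportation problem.

Smaller constants are known by longer arguments, and we do not improve on them. Kao [9] rounds the same LP within a factor of 4, using a two-stage clustering and an auxiliary LP. Dabas, Garg, and Gupta [6] obtain a ratio of 3.732 by local search, and Friggstad and Wu [7] obtain $3+\epsilon$; these two analyses compare against an integer optimum. For unequal opening costs, see the local search algorithm of Bansal, Garg, and Gupta [4] and the stronger relaxation of An, Singh, and Svensson [2].

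The closest work, and the shortest earlier route to such a bound that we know, is that of Aardal, van den Berg, Gijswijt, and Li [1]. They gather the clients at the centers of an uncapacitated solution and count the fractional facilities in an extreme point. We take this plan from them. They carry it out through the variant of the problem with a cardinality constraint and a bicriteria $k$-median algorithm, and reach the ratio $4.562(1+\epsilon)$. For the centers they invoke the algorithm of Charikar and Guha [5], which carries much of the difficulty. That algorithm uses a compound move that opens one facility and closes many, together with cost scaling and an analysis of convergence to an approximate local optimum.

**Our Techniques.** We choose a set $K$ of *hubs*, ignoring the capacities, and move each client to its nearest hub at a total cost $R(K)$. We then ship the demand from the hubs to the facilities, charging $f/u_i$ for each unit that facility $i$ receives, as in the single-demand problem of [11]. This charge pays for every facility that is filled, and a basic solution leaves at most $|K|$ facilities partly filled. The total cost exceeds the LP value by at most $f|K|+2R(K)$, so it remains to find hubs for which this quantity is at most 4 times the LP value.

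The simplification comes from two observations about this last step. First, when opening costs are equal, *deleting one hub at a time* is enough to bound $|K|$ against a fractional solution, and the proof takes one paragraph. Second, hubs need not be facilities, so we can start with a hub at every client, where $R(K)=0$. From this start, using the threshold $3f/2$ for insertions and $f$ for deletions ends the search within $5n$ moves and gives exactly the factor 5. We need no compound moves or swaps, no cardinality constraint, and no error parameter.

Our two bounds on the hubs have the same form as those of Charikar and Guha [5]. The argument for insertions is the standard one of [10, 5]. The argument for deletions is a fractional version of the rerouting used by Arya et al. [3] and by Gupta and Tangwongsan [8].

## 2 A Linear Program

We assume that $\mathcal D\neq\emptyset$, that $f\ge 0$, and that demands are positive. Facilities of capacity zero can be discarded, so capacities are positive too. We also assume $\sum_i u_i\ge\sum_j d_j$, since otherwise there is no solution. The index $i$ always ranges over $\mathcal F$, and $j$ over $\mathcal D$. The relaxation studied in [11] is

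$$
\begin{aligned}
\min\quad & f\sum_i y_i+\sum_{i,j} d_jc_{ij}x_{ij} && &&\text{(P)}\\
\text{s.t.}\quad & \sum_i x_{ij}= 1 &&\forall j &&(1)\\
& 0\le x_{ij}\le y_i &&\forall i,j &&(2)\\
& \sum_j d_jx_{ij}\le u_iy_i &&\forall i &&(3)\\
& y_i\le 1 &&\forall i. &&(4)
\end{aligned}
$$

Here $y_i$ is the extent to which $i$ is open, and $x_{ij}$ is the share of $j$'s demand that $i$ serves. Writing (1) with "$\ge$", as in [11], gives the same optimum, because any excess in $x$ can be removed. The solutions of the facility location problem are the feasible points with $y\in\{0,1\}^{\mathcal F}$.

For the analysis only, fix an optimal solution $(x,y)$ of (P), and put

$$
F^*=f\sum_i y_i,\qquad C^*=\sum_{i,j}d_jc_{ij}x_{ij},\qquad OPT=F^*+C^*.
$$

The algorithm never solves (P).

## 3 Coming Within a Factor of 5 of the LP

We first show how a set of hubs determines which facilities to open. We then give the algorithm and its analysis.

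### 3.1 The Transportation Problem for a Set of Hubs

Let $K$ be a nonempty subset of $\mathcal F\cup\mathcal D$, whose members we call *hubs*. For every client or facility $p$, let $\sigma(p)$ be a hub nearest to $p$, with ties broken arbitrarily, and let $c(p,K)=c_{p\sigma(p)}$. Define

$$
R(K)=\sum_j d_j\,c(j,K),\qquad D_k=\sum_{j:\sigma(j)=k}d_j\quad(k\in K).
$$

The following transportation problem ships the demand $D_k$ of each hub to the facilities. The variable $s_i$ is the unused capacity of facility $i$.

$$
\begin{aligned}
\min\quad & \sum_i\sum_{k\in K}\Big(c_{ik}+\frac f{u_i}\Big)w_{ik} && &&\text{(T)}\\
\text{s.t.}\quad & \sum_i w_{ik}=D_k &&\forall k\in K &&(5)\\
& \sum_{k\in K} w_{ik}+s_i=u_i &&\forall i &&(6)\\
& w_{ik},\,s_i\ge 0 &&\forall i,k.
\end{aligned}
$$

It is feasible because $\sum_i u_i\ge\sum_j d_j$. We use three standard facts [12]. An optimal basic solution of (T) can be found in polynomial time. A basic solution has no more positive variables than there are equations. Finally, it is integral if all $D_k$ and $u_i$ are integers.

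Call $\ell_i=\sum_k w_{ik}$ the *load* of facility $i$.

**Lemma 3.1.** *In a basic feasible solution of* (T), *at most $|K|$ facilities have $0<\ell_i<u_i$. Hence opening all facilities of positive load costs at most $\sum_i f\ell_i/u_i+f|K|$.*

*Proof.* At most $|\mathcal F|+|K|$ variables are positive, and each variable occurs in exactly one of the $|\mathcal F|$ equations (6). Each of these equations contains a positive variable, since $u_i>0$, and it contains at least two if $0<\ell_i<u_i$. This gives the first claim. The second follows because $f\ell_i/u_i=f$ whenever $\ell_i=u_i$. □

### 3.2 The Algorithm

1. **Choosing the hubs.** Start with $K=\mathcal D$. Make either of the following moves, in any order, until neither applies.

   - *Insert.* If some facility $i$ has $R(K\cup\{i\})<R(K)-\frac32f$, add $i$ to $K$.
   - *Delete.* If $|K|\ge2$ and some hub $k$ has $R(K\setminus\{k\})<R(K)+f$, remove $k$ from $K$.

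2. **Opening facilities.** Find an optimal basic solution $(w,s)$ of (T) for the final set $K$, and open the facilities of positive load.

3. **Assigning clients.** For each hub $k$, divide the demand of the clients with $\sigma(j)=k$ among the facilities in any way that gives $w_{ik}$ units to facility $i$.

Step 3 is possible by (5). It uses only open facilities, and it respects the capacities by (6). If demands are 1 and capacities are integers, then $w$ is integral, and we carry out Step 3 without splitting any client.

### 3.3 Analysis

Lemma 3.2 bounds the number of moves. Lemma 3.3 bounds $R(K)$ using the fact that no insertion applies, and Lemma 3.4 bounds $|K|$ using the fact that no deletion applies. These two lemmas rely only on constraints (1) and (2). The capacities enter in Lemma 3.5, which bounds the cost of the output in terms of $R(K)$ and $|K|$.

**Lemma 3.2.** *Step 1 makes at most $5n$ moves.*

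*Proof.* Initially $R(K)=0$, so if $f=0$ no move applies. If $f>0$, the nonnegative quantity $R(K)+\frac54f|K|$ starts at $\frac54fn$, and each move of either kind lowers it by more than $f/4$. □

From now on, $K$ is the final set of hubs. We write $t^+=\max(t,0)$.

**Lemma 3.3.** $R(K)\le C^*+\frac32F^*$.

*Proof.* Inserting facility $i$ would lower $R(K)$ by $\sum_j d_j\,(c(j,K)-c_{ij})^+$, so this sum is at most $\frac32f$. By (1) and (2),

$$
R(K)-C^*=\sum_{i,j}d_jx_{ij}\big(c(j,K)-c_{ij}\big)\le\sum_i y_i\sum_j d_j\big(c(j,K)-c_{ij}\big)^+\le\tfrac32F^*. \qquad\square
$$

The next lemma says that each hub is paid for by the fractional facilities nearest to it, with any shortfall covered by the service cost of its own clients.

**Lemma 3.4.** $f|K|\le F^*+2C^*$.

*Proof.* For a hub $k$, let $Y_k=\sum_{i:\sigma(i)=k}y_i$. It suffices to prove

$$
f\,(1-Y_k)\le 2\sum_{j:\sigma(j)=k}d_j\sum_i c_{ij}x_{ij}, \tag{7}
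$$

because summing (7) over $k\in K$ gives $f|K|-F^*\le 2C^*$.

Inequality (7) is trivial if $Y_k\ge1$, so suppose $Y_k<1$. By (1) and (2), every client $j$ satisfies

$$
\sum_{i:\sigma(i)\ne k}x_{ij}\ \ge\ 1-Y_k\ >\ 0. \tag{8}
$$

In particular $k$ is not the only hub. Deleting $k$ affects only the clients with $\sigma(j)=k$. For such a client, let $\Delta_j=c(j,K\setminus\{k\})-c_{jk}\ge0$. Since $k$ cannot be deleted, $f\le\sum_{j:\sigma(j)=k}d_j\Delta_j$.

Now take a client with $\sigma(j)=k$ and any facility with $\sigma(i)\ne k$. The hub $\sigma(i)$ survives the deletion and is at least as close to $i$ as $k$ is, so

$$
c(j,K\setminus\{k\})\le c_{ij}+c_{i\sigma(i)}\le c_{ij}+c_{ik}\le 2c_{ij}+c_{jk}.
$$

Thus $\Delta_j\le2c_{ij}$. Weighting by $x_{ij}$, summing over these facilities, and using (8), we get $(1-Y_k)\Delta_j\le2\sum_i c_{ij}x_{ij}$. Multiplying by $d_j$ and summing over the clients with $\sigma(j)=k$ gives (7). □

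**Lemma 3.5.** *The output costs at most $OPT+f|K|+2R(K)$.*

*Proof.* Let $T$ be the optimal value of (T). A unit of $j$'s demand assigned to $i$ costs $c_{ij}\le c(j,K)+c_{i\sigma(j)}$, so the service cost is at most $R(K)+\sum_{i,k}c_{ik}w_{ik}$. Adding the opening cost from Lemma 3.1 shows that the output costs at most $T+f|K|+R(K)$.

To bound $T$, set $w'_{ik}=\sum_{j:\sigma(j)=k}d_jx_{ij}$. This satisfies (5) by (1). The load of facility $i$ is $\sum_j d_jx_{ij}\le u_iy_i\le u_i$, so (6) holds with nonnegative slacks. Using $c_{i\sigma(j)}\le c_{ij}+c(j,K)$ and (3),

$$
T\le\sum_{i,j}d_jx_{ij}\Big(c_{ij}+c(j,K)+\frac f{u_i}\Big)\le C^*+R(K)+F^*. \qquad\square
$$

The main theorem follows by adding up these bounds.

**Theorem 3.6.** *For metric capacitated facility location with hard capacities, equal opening costs, and splittable demands, the algorithm runs in polynomial time and returns a feasible solution of cost at most $5\cdot OPT$, where $OPT$ is the optimal value of* (P). *If all demands are 1 and the capacities are integers, each client is served by a single facility. In particular, the integrality gap of* (P) *is at most 5.*

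*Proof.* Feasibility and the claim about unit demands were checked in Section 3.2. Each move can be found by evaluating $R$ on at most $|\mathcal F|+|K|$ sets, so the running time is polynomial by Lemma 3.2. By Lemmas 3.5, 3.4, and 3.3, the cost is at most

$$
(F^*+C^*)+(F^*+2C^*)+2\big(C^*+\tfrac32F^*\big)=5F^*+5C^*=5\cdot OPT. \qquad\square
$$

**Remark.** The same proofs apply if the thresholds $\frac32f$ and $f$ are replaced by $\lambda f$ and $\mu f$, for any $\lambda>\mu>0$. The potential $R(K)+\frac{\lambda+\mu}2f|K|$ allows at most $\frac{\lambda+\mu}{\lambda-\mu}\,n$ moves. Lemmas 3.3 and 3.4 become $R(K)\le C^*+\lambda F^*$ and $f|K|\le F^*+2C^*/\mu$, so the cost is at most $(2+2\lambda)F^*+(3+2/\mu)C^*$. As $\lambda$ and $\mu$ approach $(1+\sqrt{17})/4$, the factor approaches $(5+\sqrt{17})/2\approx4.562$, the constant of [1].
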